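# Design-Free Minimax Rates for the Link of a Belted and Ensembled Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belted and ensembled neural network fits a composition $h\circ f$. Here $f$ reduces $p$ covariates to $d$ sufficient predictors, and the link $h$ returns the conditional means of an ensemble of transformations of the response. We ask how well the link alone can be estimated at a point. We take $f$ to be the conditional mean of $d$ members of a bounded ensemble. We assume that $f$ is Lipschitz on $[0,1]^p$, that $h$ is $\beta$-Hölder with $\beta\ge1$, and that the law of $f(X)$ dominates a multiple of Lebesgue measure near the point. The covariate distribution is otherwise arbitrary and unknown. For $2\le d<p$, a nondegenerate ensemble and a large enough class constant, the minimax squared error is $n^{-2/\gamma+o(1)}$, where
$$\gamma=\frac d\beta+\max\Big\{2,\ \frac{p+2}{\beta},\ \frac{p+4}{4},\ \frac{3p+4}{10}\Big\}.$$
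The rate is attained by averaging over clusters of five observations. If the covariate distribution is known, the last entry of the maximum disappears. For $d=1$ the formula fails when $p>12$ and $\beta$ is large.

## 1 Introduction

Nonlinear sufficient dimension reduction (SDR) looks for a map $f:\mathbb R^p\to\mathbb R^d$ such that the response $Y$ is independent of the covariates $X$ given $f(X)$ (Lee, Li and Chiaromonte, 2013). An *ensemble* is a family $\{g(\cdot,t):t\in I\}$ whose expectations determine a distribution (Yin and Li, 2011). It turns the conditional independence into the regression equations
$$E[g(Y,t)\mid X]=h(f(X),t),\qquad t\in I.\tag{1}$$
The Belted and Ensembled Neural Network (BENN) of Tang and Li (2024) fits $f$ by one network and $h$ by another, joined at a belt of width $d$. Under Lipschitz conditions and $d\le p-2$, they bound the integrated squared error of the composition by a multiple of $n^{-2/(p+2)}\log n$. Of the design distribution $P_X$ they require only bounded support. Tan, Li and Xue (2026) analyze a generative version, again through the composition.

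The two halves of the model carry different information. The link $h$ describes a $d$-parameter family of distributions for $Y$, and $f$ assigns a member of that family to each covariate value. Since $h$ has only $d$ arguments, the family might be learned much faster than the assignment. However, the arguments of $h$ are never observed.

In this paper, we find the minimax exponent for estimating $h$ at a point, without imposing regularity on $P_X$. Put
$$\gamma^\circ=\frac d\beta+\max\Big\{2,\frac{p+2}\beta,\frac{p+4}4\Big\},\qquad \gamma=\max\Big\{\gamma^\circ,\ \frac d\beta+\frac{3p+4}{10}\Big\}.\tag{2}$$
Under the assumptions of Section 2, with $2\le d<p$ and a large enough class constant, the minimax risk is $n^{-2/\gamma+o(1)}$. It is $n^{-2/\gamma^\circ+o(1)}$ when $P_X$ is known. For large $p$ and $\beta$, these are roughly the $10/3$ power and the fourth power of the regression rate $n^{-2/(p+2)}$.

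The main contribution is the entry $(3p+4)/10$ and its matching lower bound. It shows that knowledge of $P_X$ can improve the rate polynomially, although $h$ is a feature of the conditional distribution alone. The restriction $d\ge2$ cannot be removed.

Section 2 defines the target, and Section 3 discusses earlier work. Section 4 constructs the estimator, and Section 5 states the rates. The proofs are in the Supplementary Material below.

## 2 The link at the population level

### 2.1 Anchoring the belt

Let $X\in[0,1]^p$ and $1\le d<p$. Let $g$ be jointly measurable with $|g|\le1$, and let $\mu$ be a finite measure on $I$.

Equation (1) survives any change of coordinates on the belt, so coordinates must be fixed before $h$ can be estimated. Choose *anchors* $t_1,\dots,t_d\in I$, and put
$$z(y)=(g(y,t_1),\dots,g(y,t_d)),\qquad Z=z(Y).$$
We use $E(Z\mid X)$ as the sufficient predictor, which presumes that the anchors distinguish the conditional laws. This is a nonlinear analogue of fixing an identity block in a basis of the central subspace (Ma and Zhu, 2013).

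For example, take $g(y,t)=1(y\le t)$. Then $h(u,\cdot)$ is the distribution function in the family that takes the values $u_1,\dots,u_d$ at the anchors.

### 2.2 Notations and assumptions

Fix $u_0\in(-1,1)^d$, $\beta\ge1$ and $M\ge1$, and let $\ell=\lceil\beta\rceil-1$.

**Assumption 1.** Equation (1) holds with $f(X)=E(Z\mid X)$, where $f:[0,1]^p\to[-1,1]^d$ is $M$-Lipschitz.

**Assumption 2.** For every $t$, the derivatives of $h(\cdot,t)$ of order at most $\ell$ are bounded by $M$ on $[-1,1]^d$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $M$.

**Assumption 3.** For every Borel subset $A$ of the ball with center $u_0$ and radius $1/M$, we have $P\{f(X)\in A\}\ge\mathrm{vol}(A)/M$.

Let $\mathcal P$ be the class of laws of $(X,Y)$ satisfying these assumptions. For an i.i.d. sample of size $n$, define
$$\mathcal R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}E\int_I|\hat\theta(t)-h(u_0,t)|^2\,d\mu(t).$$
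Let $\mathcal R_n^\circ$ be the same quantity when $\hat\theta$ may also depend on $P_X$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or $P$.

For lower bounds, the ensemble must carry more information than its anchors.

**Assumption 4.** There are response values $y_0,\dots,y_{d+1}$ such that:

1. the functions $g(y_i,\cdot)$ are affinely independent in $L_2(\mu)$;
2. the vectors $z(y_i)$ affinely span $\mathbb R^d$, and $u_0$ is a convex combination of them with positive weights.

This holds for the indicator ensemble with Lebesgue measure on an interval $I$, interior anchors $t_1<\dots<t_d$, and $0<u_{01}<\dots<u_{0d}<1$.

## 3 Precursors

### 3.1 Relation with generated covariates

Estimating $h$ is a regression on an estimated covariate. Mammen, Rothe and Schienle (2012) derive expansions for the plug-in local linear estimator. Wu et al. (2026) give further upper bounds, and leave minimax lower bounds for future work. Here we impose sufficiency through (1), and obtain matching exponents over all designs allowed by Assumption 3.

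### 3.2 Relation with functional estimation

We correct a pilot estimate by unbiased estimates of Taylor terms, as in Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). The entry $(p+4)/4$ is the familiar exponent for quadratic functionals. Robins et al. (2008) and Shen et al. (2020) use unusually close pairs of design points, and Dobriban et al. (2026) use two spatial scales for variance estimation.

The closest minimax analysis is that of Kennedy et al. (2024) for heterogeneous treatment effects. We borrow their use of localized mixtures and of designs with gaps. Their upper bound needs conditions on the covariate density, and they raise the question of its role. That knowledge of an ancillary distribution can matter goes back at least to Robins and Ritov (1997). We know of no earlier occurrence of the exponent $(3p+4)/10$ or of the construction in Section S.5.

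## 4 Implementation via quintets

The estimator is a local polynomial fit. It has a target accuracy $\epsilon$ and bandwidth $b=\epsilon^{1/\beta}$.

### 4.1 Pilot estimate

Let $\Pi$ be the set of polynomials in $u-u_0$ of degree at most $\ell$ with coefficients in $[-M,M]$. Fix nodes $v_1,\dots,v_J$ in the unit ball such that no nonzero polynomial of degree at most $\ell$ vanishes at all of them. By rescaling and equivalence of norms, for small fixed $\kappa\in(0,1/3)$,
$$\|\pi\|_b:=\sup_{|u-u_0|\le2b}|\pi(u)|\lesssim\max_j\Big|\int\pi\,d\Gamma_j\Big|.\tag{3}$$
This holds for all $\pi$ of degree at most $\ell$ and all probability measures $\Gamma_j$ supported within $3\kappa b$ of $u_0+bv_j$.

Let $\delta=\min(\kappa b,\epsilon^{1/4})$. Partition $[0,1]^p$ into $O(\delta^{-p})$ dyadic cubes of diameter at most $\delta/(2M)$. Keep those containing at least $16d\delta^{-2}\log n$ points from the first half of the sample. On each kept cube, let $\tilde f$ be the average of the corresponding $Z_i$. Let $A_j$ be the union of the kept cubes on which $|\tilde f-u_0-bv_j|\le2\kappa b$.

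### 4.2 Objective function at sample level

Take a *coarse* dyadic grid of side $\asymp\epsilon^{1/3}$ and a *fine* one of side $\asymp\epsilon^{1/2}$. A *quintet* consists of five observations in one coarse cube, the first two of which lie in one fine cube. For each $j$, select a largest disjoint collection of quintets in $A_j$ from the second half of the sample, using only the covariates.

For a quintet labelled $1,\dots,5$, put
$$a=\tilde f(X_1),\quad R_i=Z_i-a,\quad \bar R=(R_1+R_2)/2,\quad T_k=D^k\pi(a)/k!,$$
and define
$$\begin{aligned}S(\pi)={}&T_0+T_1[\bar R]+T_2[R_1,R_2]+T_3[R_1,R_2,R_3+R_4+R_5]\\&-\sum_{3\le i<i'\le5}T_3[\bar R,R_i,R_{i'}]+T_3[R_3,R_4,R_5].\end{aligned}$$
Let $\hat S_j(\pi)$ and $\hat W_j(t)$ be the averages of $S(\pi)$ and $\{g(Y_1,t)+g(Y_2,t)\}/2$ over the $j$th collection. An empty average is zero. The estimator is
$$\hat\theta(t)=\hat\pi_t(u_0),\qquad\hat\pi_t=\mathop{\rm argmin}_{\pi\in\Pi}\max_j|\hat W_j(t)-\hat S_j(\pi)|.\tag{4}$$
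Ties are broken by the smallest Euclidean norm of the coefficients. For each $t$, (4) is a linear program of fixed size.

## 5 Convergence rate

### 5.1 Optimal rates

**Theorem 1.** *Suppose that $1\le d<p$ and $\beta\ge1$. For a large constant $C_1$, let*
$$\epsilon=\max\{n^{-1/\gamma},\ (C_1\log n/n)^{\beta/(p+d+2)}\}.$$
*Then the estimator (4) has risk $O(\epsilon^2)$ uniformly over $\mathcal P$. The same bound, with $\gamma^\circ$ in place of $\gamma$, holds for $\mathcal R_n^\circ$.*

**Theorem 2.** *Suppose that*

1. *$1\le d<p$ and $\beta\ge1$;*
2. *Assumption 4 holds;*
3. *$M$ exceeds a constant depending only on $p,d,\beta,u_0$ and the anchored ensemble.*

*Then $\mathcal R_n\ge\mathcal R_n^\circ\ge n^{-2/\gamma^\circ-o(1)}$. If also $d\ge2$, then $\mathcal R_n\ge n^{-2/\gamma-o(1)}$.*

**Corollary 1.** *Under the conditions of Theorem 2 with $d\ge2$,*
$$\mathcal R_n=n^{-2/\gamma+o(1)},\qquad\mathcal R_n^\circ=n^{-2/\gamma^\circ+o(1)}.$$
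*The exponents differ if and only if $p>12$ and $\beta>10(p+2)/(3p+4)$.*

For instance, $p=50$, $d=2$ and $\beta=4$ give $\gamma=15.9$ and $\gamma^\circ=14$.

We outline the main ideas. In the hardest case, about $N=nb^d$ observations have $f(X)$ within $b$ of $u_0$. Locating them requires $Nb^{p+2}\gtrsim1$, up to a logarithm. Each quintet gives an estimating equation with bias $O(\epsilon)$, so $\epsilon^{-2}$ quintets suffice. Every design supplies at least a multiple of
$$\min\{N,\ N^2\epsilon^{p/2},\ N^5\epsilon^{3p/2}\}$$
of them. These four requirements give the four entries in (2).

For the lower bound, fine oscillations of $f$ hide a shift of the link from everything except close pairs. We then let the frequency of close pairs depend on the values of $f$ at many coarser scales. This hides the shift from a pair unless other observations are also unusually close.

The lower bounds apply to all estimators, including neural ones. We do not claim that least-squares BENN attains them. The least favorable designs have bounded densities that vanish in places, and we do not settle the problem for densities bounded away from zero.

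### 5.2 A belt of width one

When $d=1$, the response itself can help to remove the cubic bias. Geometrically, a plane curve with nonzero curvature has an osculating conic, and pairs suffice to estimate quadratic expressions.

**Theorem 3.** *Suppose that $d=1$, $p>12$ and $\beta>5$. Then*
$$\mathcal R_n\lesssim n^{-2/\gamma_1},\qquad\gamma_1=\frac1\beta+\Big(1+\frac1\beta\Big)\frac{p+4}4.$$
*In particular, $\gamma_1<\gamma$ when $\beta>5(p+4)/(p-12)$.*

For $d=1$, Theorems 1 and 2 give the exact exponent whenever $\gamma=\gamma^\circ$. In the remaining cases we leave it open.

# Supplementary Material

## S.1 Proof of Theorem 1

**Lemma 1.** *Run the pilot with any $\delta\le\kappa b$ such that $nb^d\delta^{p+2}\ge C_0\log n$, where $C_0$ is large and $b\to0$. With probability $1-O(1/n)$, every $A_j$ satisfies $P_X(A_j)\gtrsim b^d$, and on it*
$$|\tilde f-f|\le\delta,\qquad|f-u_0-bv_j|\le3\kappa b.$$

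*Proof.* At most $n$ cubes are kept, and $f$ varies by at most $\delta/2$ on each. Hoeffding's inequality, given the covariates, yields $|\tilde f-f|\le\delta$ on all of them with the stated probability. The second inequality follows.

By Chernoff's inequality, with probability $1-O(1/n)$ every cube of mass at least $C\delta^{-2}\log n/n$ is kept. The discarded mass is then $O(\delta^{-p-2}\log n/n)=O(b^d/C_0)$. The set $\{|f-u_0-bv_j|\le\kappa b\}$ has mass $\gtrsim b^d$ by Assumption 3, and its kept part lies in $A_j$. ∎

**Lemma 2.** *Consider a Poisson process of total intensity $N$, and nested partitions into $D_c$ coarse and $D_f$ fine cubes. Put*
$$w_c=\min\{1,N/(4D_c)\},\qquad w_f=\min\{1,N/(4D_f)\}.$$
*For an absolute constant $c>0$, there are at least $cNw_fw_c^3$ disjoint quintets with probability at least $1-\exp(-cNw_fw_c^3)$.*

*Proof.* Attach independent uniform marks to the points, so that the intensity has no atoms. Cut each fine cube into *pieces* of intensity $w_f$. In each coarse cube, bundle the pieces into *groups* of $\lfloor w_c/w_f\rfloor$. Each step leaves over a total intensity of at most $N/4$. Hence there are at least $N/(2w_c)$ groups, with a common intensity in $[w_c/2,w_c]$.

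Color the points red or blue by fair coins. A group has a piece containing two red points with probability $\gtrsim w_cw_f$. Independently, it contains three blue points with probability $\gtrsim w_c^3$. The groups are independent, so Chernoff's inequality finishes the proof. ∎

**Unknown design.** We have $nb^d\ge\epsilon^{-(\gamma-d/\beta)}$. Thus $nb^d\epsilon^{(p+2)/4}\ge\epsilon^{-1/2}$. Also $nb^{p+d+2}\ge C_1\log n$, so Lemma 1 applies.

Except with exponentially small probability, the second half of the sample contains a Poisson sample of mean size $n/4$. Its intensity on $A_j$ is $N\gtrsim nb^d$. By Lemma 2 and (2), outside an event of probability $O(\epsilon^2)$, each collection has
$$\gtrsim\min\{N,N^2\epsilon^{p/2},N^5\epsilon^{3p/2}\}\gtrsim\epsilon^{-2}$$
quintets. The loss is bounded, so the exceptional events contribute $O(\epsilon^2)$.

Condition on the pilot and all covariates. In a quintet, put $\Delta_i=f(X_i)-a$ and $\bar\Delta=(\Delta_1+\Delta_2)/2$. Then
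$$|\bar\Delta|\lesssim\epsilon^{1/4},\qquad|\Delta_1-\Delta_2|\lesssim\epsilon^{1/2},\qquad|\Delta_i-\bar\Delta|\lesssim\epsilon^{1/3}.$$
No observation occurs twice in a product in $S(\pi)$, so its mean is obtained by replacing $R_i$ with $\Delta_i$. By symmetry of $T_k$, replacing the pair $(\Delta_1,\Delta_2)$ with $(\bar\Delta,\bar\Delta)$ costs $O(|\Delta_1-\Delta_2|^2)$. Therefore, uniformly over $\Pi$,
$$\begin{aligned}ES(\pi)&=\sum_{k=0}^3T_k[\bar\Delta,\dots,\bar\Delta]-T_3[\bar\Delta-\Delta_3,\bar\Delta-\Delta_4,\bar\Delta-\Delta_5]+O(\epsilon)\\&=\tfrac12\{\pi(f(X_1))+\pi(f(X_2))\}+O(\epsilon).\end{aligned}$$

Let $\Gamma_j$ be the empirical law of the values $f(X_1),f(X_2)$ in collection $j$. Let $\pi_t\in\Pi$ be the Taylor polynomial of $h(\cdot,t)$ at $u_0$. It differs from $h(\cdot,t)$ by $O(b^\beta)=O(\epsilon)$ on the support of $\Gamma_j$. The quintet statistics are independent, bounded and linear in $\pi$. Hence
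$$\mathcal E_t=\max_j\Big\{\sup_{\pi\in\Pi}\Big|\hat S_j(\pi)-\int\pi\,d\Gamma_j\Big|+\Big|\hat W_j(t)-\int\pi_t\,d\Gamma_j\Big|\Big\}$$
satisfies $E\mathcal E_t^2\lesssim\epsilon^2$. By (4), $\max_j|\int(\hat\pi_t-\pi_t)\,d\Gamma_j|\le2\mathcal E_t$. Apply (3) and integrate over $t$.

**Known design.** Lemma 1 still applies. Use the marked Poisson sample in $A_j$, with coarse and fine grids that refine the pilot grid and have sides $\asymp\min(\delta,\epsilon^{3/8})$ and $\asymp\min(\delta,\epsilon^{1/2})$. The pieces and groups in the proof of Lemma 2 can now be computed. Let $\bar E$ denote averaging under the normalized intensity on the union of the groups, and let $\Gamma_j$ be the corresponding law of $f$. Put $\Delta=f-\tilde f$ and $R_i=Z_i-\tilde f(X_i)$, and evaluate $T_k$ at $\tilde f$.

Within this union, form the following sums and divide each by its expected number of terms:

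- $g(Y_i,t)$ and $T_0+T_1[R_i]$, over single points;
- $T_2[R_i,R_{i'}]$, over ordered pairs of distinct points in a piece;
- $T_3[R_i,R_{i'},R_{i''}]$, over ordered triples of distinct points in a group.

All pieces have equal intensity, as do all groups. So the last two means are $\bar ET_k[\Delta,\dots,\Delta]$ with $\Delta$ replaced by its average over the piece or group. Terms linear in the deviation from that average vanish. The biases are therefore $O(\epsilon)$ and $O(\delta\epsilon^{3/4})=O(\epsilon)$.

For a Poisson count of mean $w\le1$, the number of ordered $k$-tuples has second moment $O(w^k)$. The three variances are thus of order at most $1/N$, $1/(Nw_f)$ and $1/(Nw_c^2)$. Each is $O(\epsilon^2)$, because $N\delta^p\gtrsim1$ and $N\gtrsim\epsilon^{-\max\{2,(p+4)/4\}}$.

Use these statistics to form $\hat W_j$ and $\hat S_j$ in (4). The Taylor remainder is $O(\delta^4)=O(\epsilon)$, so again $E\mathcal E_t^2\lesssim\epsilon^2$. ∎

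## S.2 Proof of Theorem 3

Take $\epsilon=n^{-1/\gamma_1}$, $b=\epsilon^{1/\beta}$ and $\delta=(\epsilon b)^{1/4}=o(b)$, so that $nb=\delta^{-(p+4)}$. Use $2\ell+1$ equally spaced nodes, with $\kappa$ so small that (3) holds for any $\ell+1$ of them. Lemma 1 applies. Lemma 2 with $D_c=1$ supplies $\gtrsim(\epsilon b)^{-2}$ disjoint pairs of diameter $O(\delta^2)$ in each $A_j$, outside an event of probability $O(\epsilon^2)$. Split these pairs into two batches of comparable size.

Fix $t$, and put $W_i=g(Y_i,t)$. Given a number $r=O(1/b)$ for each pair, define
$$U(\pi)=\tfrac12(W_1+W_2)-T_0-T_1\bar R-T_2R_1R_2-rR_1(W_2-T_0-T_1R_2).$$
Taylor expansion gives the conditional means
$$EU(\pi_t)=(T_3-rT_2)\bar\Delta^3+O(\epsilon),$$
$$E\{U(\pi_t)-U(\pi)\}=(\pi-\pi_t)(a)+O(\delta/b)\|\pi-\pi_t\|_b.$$
In the first line $T_2,T_3$ belong to $\pi_t$, and we used $|r|\delta^4\lesssim\epsilon$. Since $U=O(1/b)$, batch averages have root mean square fluctuation $O(\epsilon)$, uniformly over $\Pi$.

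Minimize the largest absolute batch average at $\ell+1$ nodes. As in S.1, the resulting error in $\|\cdot\|_b$ has root mean square
$$O\big(\epsilon+\delta^3\max|T_3-rT_2|\big).\tag{5}$$

On the first batch take $r=0$. This gives $\tilde\pi$ with error $O(\delta^3)$.

On the second batch take $r=\tilde\pi'''(a)/\{3\tilde\pi''(a)\}$, or $r=0$ if $\tilde\pi''\equiv0$. A nonzero $\tilde\pi''$ has at most $\ell-2$ complex zeros. Use $\ell+1$ points $u_0+bv_j$ that are at least half a spacing from all these zeros. For small $\kappa$, the formula for a logarithmic derivative gives $r=O(1/b)$ at those nodes. Moreover,
$$T_3-rT_2=\tfrac16(\pi_t-\tilde\pi)'''(a)-\tfrac r2(\pi_t-\tilde\pi)''(a)=O(b^{-3}\|\tilde\pi-\pi_t\|_b).$$
Apply (5) conditionally on the first batch. The final root mean square error is $O(\epsilon+\delta^6/b^3)=O(\epsilon)$. ∎

## S.3 A framework for lower bounds

**Responses.** By Assumption 4, there is an affine map $\lambda(u,w)$, for $(u,w)\in\mathbb R^d\times\mathbb R$, into weight vectors on $y_0,\dots,y_{d+1}$ with the following properties:

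- The weights sum to one and give $z$ the mean $u_0+u$.
- They are bounded away from zero for $|u|,|w|\le r_0$, for some $r_0\in(0,1/6]$.
- The mean of $g(Y,\cdot)$ has a nonzero $w$-derivative in $L_2(\mu)$.

Indeed, let $w$ move the weights along the affine dependence among the $z(y_i)$.

Given $X=x$, let $Y$ have law $\lambda(F(x),\phi(F(x)))$. Then (1) holds with $f=u_0+F$. Assumption 2 holds for large $M$ if $\phi$ has bounded $\beta$-Hölder norm on $[-2,2]^d$. Two links $\phi_0,\phi_1$ give targets at distance $\asymp|\phi_0(0)-\phi_1(0)|$.

Fix a smooth $B:\mathbb R^d\to[0,1]$ with $B(0)=1$ and support in $\{|u|<1/8\}$. Our two links will always agree for $|u|\ge b/8$.

**Designs.** All side lengths below are rounded to powers of two. In $[0,1/3]^p$, place $\asymp b^{-p}$ dyadic cubes of side $b$, called *blocks*, at mutual distance at least $b$. In coordinates centered at a block, set
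$$F_0(x)=(x_1-x_p,\dots,x_d-x_p).$$

Take a fixed number $k$ of dyadic grids with sides at most $b$, and put $\iota=1/(32pk)$. For each grid, of side $s$ say, delete the points within $\iota s$ of its hyperplanes. Let $S$ be what remains of the blocks. If there are no grids, nothing is deleted.

On $[2/3,1]^p$, set $F(x)=(x_i-5/6)_{i\le d}$, and let $S'$ be the part where $b/8\le|F|\le r_0$. The design has density proportional to
$$b^dq(x)1_S(x)+1_{S'}(x),\qquad 1/4\le q\le2.\tag{6}$$

**Lemma 3.** *There is $c_1=c_1(p)>0$ with the following property. Suppose that, on the part of $S$ in each block, $F-F_0$ is $c_1$-Lipschitz and bounded by $c_1b$. Then $F$ extends to the cube so that Assumptions 1 and 3 hold, with a constant $M$ independent of $b$ and the grids.*

*Proof.* We have $|F|\lesssim b$ on the blocks, which are $b$-separated. So $F$ is Lipschitz on $S\cup S'$. Extend $u_0+F$ by Kirszbraun's theorem and project onto $[-1,1]^d$.

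The set $S'$ gives Assumption 3 for $b/8\le|u|\le r_0$. For smaller $|u|$, fix a block and extend $F-F_0$ from its part of $S$ to $\mathbb R^p$, keeping both bounds. For small $c_1$,
$$\Psi(x)=(F(x),x_{d+1}-x_p,\dots,x_{p-1}-x_p,x_p)$$
is a small Lipschitz perturbation of an invertible linear map. It is therefore a bi-Lipschitz bijection, and $\Psi^{-1}$ maps $[-b/8,b/8]^p$ into the block.

As the last argument of $\Psi^{-1}$ increases, every coordinate of $x$ increases at rate at least $1/2$. Hence the deleted points occupy length at most $4pk\iota b=b/8$ on each such segment, whose length is $b/4$. By Fubini's theorem, for $A\subset[-b/8,b/8]^d$ the block contains volume $\gtrsim b^{p-d}\mathrm{vol}(A)$ of $S\cap F^{-1}(A)$. Sum over the blocks and use (6), whose total mass is $\asymp1$. ∎

We check the hypothesis of Lemma 3 as follows. Suppose a function is $O(cs)$ and is $o(1)$-Lipschitz within each cube of one of the grids, of side $s$. Because of the gaps, it is $\{O(c/\iota)+o(1)\}$-Lipschitz on $S$. A sum of a fixed number of such functions qualifies when the constant $c$ is small.

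**Testing.** We compare two priors on $(F,q)$, with links $\phi_0,\phi_1$ and expectations $E_0,E_1$. Replace the sample by a Poisson process whose covariate intensity is $Cn$ times (6). For large $C$, it provides $n$ i.i.d. observations with probability tending to one. Its part on $S'$ has the same law under both priors. On $S$, its intensity is $N\nu$, where
$$N=Cnb^d,\qquad\nu(x,y)=q(x)\lambda_y(F(x),\phi(F(x)))\asymp1.$$

The blocks will be divided into *cells* of side $\eta$, on which the priors act independently. Put $m=N\eta^p$. For points $x_1,\dots,x_k\in S$ in one cell, define
$$\mathcal M(x_1,\dots,x_k)=\max_{A\subset\{1,\dots,k\}}\ \max_{(y_i)}\Big|(E_1-E_0)\prod_{i\in A}\nu(x_i,y_i)\Big|.$$
Set $\mathcal M=0$ off $S^k$. Let $\mathcal M_k^2$ be its mean square for $k$ independent uniform points of the cell.

**Lemma 4.** *Suppose that any two realizations of $\nu$, under either prior, differ by at most $\Delta$, and that $m\Delta^2\lesssim1$. For fixed $k_0$, the two mixtures on a cell satisfy*
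$$\chi^2\lesssim\sum_{k=1}^{k_0}m^k\mathcal M_k^2+(m\Delta^2)^{k_0+1}.$$

*Proof.* Let $\bar\nu=\exp(E_0\log\nu)$. Then $|\nu-\bar\nu|\le\Delta$ and $0\le E_0\nu-\bar\nu\lesssim\Delta^2$. Let $L_\nu$ be the likelihood ratio against the Poisson process of intensity $N\bar\nu$, whose expectation we write $\bar E$. By Jensen's inequality,
$$E_0L_\nu\ge\exp\Big\{-N\int(E_0\nu-\bar\nu)\Big\}\gtrsim1.$$
Also $\bar EL_\nu L_{\nu'}=\exp\{N\int(\nu-\bar\nu)(\nu'-\bar\nu)/\bar\nu\}$. Expanding the exponential gives
$$\chi^2\lesssim\bar E(E_1L_\nu-E_0L_\nu)^2=\sum_{k\ge1}\frac{N^k}{k!}\int\frac{\{(E_1-E_0)(\nu-\bar\nu)^{\otimes k}\}^2}{\bar\nu^{\otimes k}}.$$
For $k\le k_0$, expand the product into uncentered moments. For $k>k_0$, bound the term by $(Cm\Delta^2)^k/k!$. ∎

There are at most $\eta^{-p}$ cells. Let $\Sigma$ be the sum of their divergences. If $\Sigma=O(1)$, the full divergence is at most $e^\Sigma-1$, so the sum of the two testing errors stays bounded away from zero. The usual reduction from estimation to testing (Tsybakov, 2009, Chapter 2) then gives
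$$\mathcal R_n\gtrsim|\phi_0(0)-\phi_1(0)|^2.\tag{7}$$
If $q\equiv1$, the design is fixed, and (7) also holds for $\mathcal R_n^\circ$.

## S.4 Proof of Theorem 2: known design

Take $q\equiv1$, and let $\mathbf i=(1,0,\dots,0)$.

**The entry $2$.** Let the cells be the blocks. Take $F=F_0$, $\phi_0=0$ and $\phi_1(u)=b^\beta B(u/b)$. Lemma 4 with $k_0=0$ gives $\Sigma\lesssim Nb^{2\beta}$. Choose $b\asymp n^{-1/(2\beta+d)}$ and apply (7).

**The entry $(p+2)/\beta$.** Again let the cells be the blocks. Fix a small $\alpha>0$, choose $b$ with $Nb^{p+2}\asymp b^\alpha$, and put $\omega=b^{-1-\alpha}$. In each block, draw $\xi$ from a smooth density supported in $[-1,1]$. Set
$$F=F_0+c_1b\xi\mathbf i,\qquad\phi_j(u)=(-1)^j\omega^{-\beta}B(u/b)\cos(\omega u_1).$$
Then $\Delta\lesssim b$.

In a moment of $\nu$, terms with an even number of factors $\phi_j$ agree under the two priors. Each other term is a sum of expectations of $e^{il\omega c_1b\xi}$, with $l$ odd, times a function of $\xi$ with bounded derivatives of every order. Integration by parts makes these smaller than every power of $b$.

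With $k_0>p/\alpha$, Lemma 4 gives $\Sigma\to0$. By (7), the risk is $\gtrsim n^{-2\beta(1+\alpha)/(p+d+2-\alpha)}$. Let $\alpha\to0$.

**The entry $(p+4)/4$.** This is needed only for $\beta>2$. Let $b\asymp\epsilon^{1/\beta}$, use one grid of side $\zeta\asymp\epsilon^{1/2}$, and let its cubes be the cells. Put
$$\psi(u)=c\zeta B(u/b).\tag{8}$$
Under prior 0, take $F=F_0$ and $\phi_0=u_1^2+\psi^2$. Under prior 1, take $F=F_0+\sigma\psi(F_0)\mathbf i$ and $\phi_1=u_1^2$, with an independent fair sign $\sigma$ in each cell.

The means of $(F,\phi(F))$ agree, so $\mathcal M_1=0$. Since $\Delta\lesssim\zeta$, Lemma 4 with $k_0=1$ gives $\Sigma\lesssim N^2\zeta^{p+4}$. Choose $\epsilon$ with $N\asymp\epsilon^{-(p+4)/4}$. The risk is then $\gtrsim\epsilon^2$. ∎

## S.5 Proof of Theorem 2: unknown design

We may assume $d\ge2$, $p>12$ and $\beta>10/3$, since $\gamma=\gamma^\circ$ if either of the last two conditions fails.

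### Step 1: scales

Fix a large multiple $K$ of $p-12$, and put $H=K(3p+4)/(p-12)>3K$. For a small power of two $\tau$, define
$$\eta=\tau^H,\qquad\eta_j=\eta\tau^j\quad(0\le j\le K+1),\qquad\epsilon=\eta^3\tau^{K+7},$$
$$b\asymp\epsilon^{1/\beta},\qquad\zeta\asymp\epsilon^{1/2},\qquad\zeta'\asymp(\epsilon\zeta/b)^{1/2}.$$
For large $K$, as $\tau\to0$,
$$\zeta'\ll\zeta\ll\eta^{3/2}\ll\eta_{K+1}\ll\eta\ll b.$$
Choose $\tau=\tau_n$ so that $m=N\eta^p\asymp\tau^p$. Use the grids of sides $\eta_0,\dots,\eta_{K+1},\zeta,\zeta'$, with cells of side $\eta$. Implied constants and the small constant $c$ may depend on $K$. By Lemma 3, the class constant $M$ does not.

### Step 2: a cascade on a cubic surface

Let $\phi_*(u)=u_1u_2+u_2^3$. Its graph is Cayley's surface, whose affine homogeneity is classical (Nomizu and Pinkall, 1989). For $a\in\mathbb R^d$ and $\xi\in\mathbb R^2$, write
$$a\oplus\xi=(a_1+\xi_1-3a_2\xi_2,\ a_2+\xi_2,\ a_3,\dots,a_d).$$
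Direct expansion gives $(a\oplus\xi)\oplus\xi'=a\oplus(\xi\oplus\xi')$ and
$$\phi_*(a\oplus\xi)=\phi_*(a)+a_1\xi_2+a_2\xi_1+\phi_*(\xi).\tag{9}$$

For $j\le K$, give each cube of side $\eta_j$ an independent variable $e_j$, uniform on $[-c\eta_j,c\eta_j]$. At a point $x$, let $s_j=e_0+\dots+e_j$, using the cubes that contain $x$.

Given these variables, give each cube of side $\eta_{K+1}$ an independent pair $(e_{K+1},e_*)$. Relative to the uniform law on $[-c\eta_{K+1},c\eta_{K+1}]^2$, its density is
$$1-(s_K^3+3vs_K)\,e_{K+1}e_*/v^2,\qquad v=c^2\eta_{K+1}^2/3.\tag{10}$$
This density is $1+o(1)$, because $\eta^3\ll v$. Put
$$\xi=(e_*,\ s_K+e_{K+1}),\qquad V=(V_0,V_1,V_2,V_3)=(1,\xi_1,\xi_2,\phi_*(\xi)).$$
The marginals in (10) are uniform, and $e_{K+1}e_*$ has conditional mean $-s_K^3-3vs_K$. Hence
$$E(V\mid\text{all variables of levels}\le K)=(1,0,s_K,0).\tag{11}$$

Call $\mathbf e=(e_0,\dots,e_{K+1},e_*)$ the *path* of $x$. Call a polynomial in $e_0,\dots,e_K$ *light* if each of its monomials $\prod e_j^{k_j}$ has weight $\sum_jjk_j\le K$.

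**Lemma 5.** *Fix a degree $D$. For $0\le i\le2$ and $0\le j\le6$, let $r_{ij}$ be measurable functions of $\mathbf e$ with*
$$|r_{ij}|\lesssim\epsilon\min(1,\eta^{3i/2+j-3}).$$
*There is a function $\rho(\mathbf e)$ with $\|\rho\|_\infty\lesssim\tau$ such that:*

*(a) $E[\rho\,\xi_1^i\xi_2^jP]=E[r_{ij}P]$ for all these $i,j$ and every light $P$ of degree at most $D-8$;*

*(b) $|E\rho G|\lesssim\epsilon$ for every polynomial $G(\mathbf e)$ of degree at most $D$ with bounded coefficients.*

*Proof.* Write $\partial_j=\partial/\partial e_j$ and $\partial_*=\partial/\partial e_*$. For $0\le a\le K$, let $\nabla_a=\partial_a-\partial_{a+1}$. Expand
$$\partial_{K+1}^l=\Big(\partial_0-\sum_{a=0}^K\nabla_a\Big)^l.$$
Discard each term whose factors $\nabla_a$ have indices summing to more than $K$, and call the remaining operator $\mathcal D_l$.

Each $\nabla_a$ annihilates $\xi_1$ and $\xi_2$, and lowers the weight of a polynomial in $e_0,\dots,e_K$ by at least $a$. So the discarded terms annihilate $\xi_1^i\xi_2^jP$ when $P$ is light. On such products, $\mathcal D_l$ differentiates only the power of $\xi_2$.

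Define
$$\mathcal S_{ij}G=\sum_{k=i}^2\sum_{l=j}^6\frac{(-\xi_1)^{k-i}(-\xi_2)^{l-j}}{i!\,j!\,(k-i)!\,(l-j)!}\,\partial_*^k\mathcal D_lG.$$
By Taylor's formula, for light $P$, $i'\le2$ and $j'\le6$,
$$\mathcal S_{ij}(\xi_1^{i'}\xi_2^{j'}P)=1\{(i,j)=(i',j')\}\,P.\tag{12}$$

Rescale every variable to $[-1,1]$. The joint density is bounded above and below. Hence the supremum norm and the $L_2$ norm are equivalent on polynomials of degree at most $D$, uniformly in $n$. On this space, $\partial_j$ has norm $O(\eta_j^{-1})$, so $\nabla_a$ has norm $O(\eta^{-1}\tau^{-a-1})$. Thus $\mathcal D_l$ has norm $O(\eta^{-l}\tau^{-K-l})$.

Also $|\xi_2|\lesssim\eta$, $|\xi_1|\lesssim\eta_{K+1}$, and $\partial_*$ has norm $O(\eta_{K+1}^{-1})$. Since $\eta_{K+1}\ge\eta^{3/2}$,
$$\|\mathcal S_{ij}G\|_\infty\lesssim\eta^{-3i/2-j}\tau^{-K-6}\|G\|_2.$$
The functional $\Lambda(G)=\sum_{i,j}E[r_{ij}\mathcal S_{ij}G]$ therefore has norm $O(\epsilon\eta^{-3}\tau^{-K-6})=O(\tau)$.

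Let $\rho$ be its Riesz representer among polynomials of degree at most $D$. Equivalence of norms gives $\|\rho\|_\infty\lesssim\tau$, and (12) gives (a). If $G$ has bounded coefficients in the original variables, so does $\mathcal S_{ij}G$. As $|r_{ij}|\lesssim\epsilon$, this gives (b). ∎

### Step 3: the two links and predictors

Let $\bar F=F_0\oplus\xi$, and let $\psi$ be as in (8). Under prior 0, take $\phi_0=\phi_*$ and $F=\bar F$.

Under prior 1, take $\phi_1=\phi_*-\psi^2$. On each cube $Q$ of side $\zeta$, with center $x_Q$, draw an independent fair sign $\sigma_1$ and put
$$\psi_Q=\psi(\bar F(x_Q)),\qquad\tilde F=\bar F\oplus\sigma_1(\psi_Q,\psi_Q).$$
A finer perturbation absorbs the variation of $\psi$ within $Q$. On each cube of side $\zeta'$, draw an independent fair sign $\sigma_2$ and set
$$F=\tilde F\oplus\sigma_2(\vartheta,c\zeta'),$$
where $\vartheta=\vartheta(x)$ solves
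$$\vartheta=\frac1{c\zeta'}\Big\{\frac12\sum_\pm\psi^2\big(\tilde F(x)\oplus\pm(\vartheta,c\zeta')\big)-\psi_Q^2\Big\}.\tag{13}$$

The Lipschitz constant of $\psi^2$ is $O(c^2\epsilon/b)=O(c^2\zeta'^2/\zeta)$. So for $|\vartheta|\le\zeta'$, the right side of (13) is $O(c\zeta')$ and is $o(1)$-Lipschitz in $\vartheta$ and in $x\in Q$. By the contraction principle, for small $c$ there is a solution that is $O(c\zeta')$ and $o(1)$-Lipschitz on $Q$. Lemma 3 thus applies under both priors. Both links have bounded Hölder norm.

By (9) and (13), averaging $(F,\phi_1(F))$ over $\sigma_2$ gives $(\tilde F,\phi_*(\tilde F)-\psi_Q^2)$. The weight $q$, chosen next, will not depend on $\sigma_2$. Hence under prior 1,
$$\nu=\tilde\nu+\sigma_2\,O(\zeta'),\tag{14}$$
where neither $\tilde\nu$ nor the coefficient of $\sigma_2$ depends on the signs $\sigma_2$.

By (9) and the affinity of $\lambda$, there is a bounded nonrandom $A(x,y)\in\mathbb R^4$ such that
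$$\nu=q\langle A,V\rangle\ \text{ under prior 0},\qquad\tilde\nu=q\langle A,V+\sigma_1V'\rangle\ \text{ under prior 1}.$$
Here
$$V'=\psi_Q\,(0,\ 1-3\xi_2,\ 1,\ \xi_1+\xi_2+\psi_Q^2).$$

### Step 4: the two designs

For each cube $Q$, let $R=\frac54V'V'^\top$, with indices $0,\dots,3$. Its zeroth row vanishes. For $i,j\in\{1,2\}$,
$$R_{ij}=O(\epsilon),\qquad R_{i3}=O(\epsilon\eta),\qquad R_{33}=O(\epsilon\eta^2).$$
We may therefore apply Lemma 5, with a large fixed $D$, to
$$r_{20}=R_{11},\quad r_{11}=R_{12},\quad r_{02}=R_{22},\quad r_{03}=-R_{12},$$
$$r_{21}=R_{13},\quad r_{12}=R_{23},\quad r_{22}=R_{33},$$
and all other $r_{ij}=0$. Call the result $\rho_Q$.

The entries of $VV^\top$ that are not monomials in $\xi$ are
$$V_0V_3=\xi_1\xi_2+\xi_2^3,\qquad V_1V_3=\xi_1^2\xi_2+\xi_1\xi_2^3,$$
$$V_2V_3=\xi_1\xi_2^2+\xi_2^4,\qquad V_3^2=\xi_1^2\xi_2^2+2\xi_1\xi_2^4+\xi_2^6.$$
Checking entry by entry, we find for polynomials $P(\mathbf e)$ of degree at most $D-8$ that
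$$E[(\rho_QVV^\top-R)P]=\begin{cases}0&\text{if $P$ is light},\\O(\epsilon)&\text{if $P$ has bounded coefficients}.\end{cases}\tag{15}$$

Draw a further independent fair sign $\sigma_3$ on each $Q$, and set
$$q=1+\sigma_3\sqrt{1/4+\rho_Q}\ \text{ under prior 0},\qquad q=1+\sigma_3/2\ \text{ under prior 1}.$$
For large $n$, both lie in $[1/4,2]$. Given the cascade, both have mean one, and their second moments are $5/4+\rho_Q$ and $5/4$. Distinct cells are independent.

### Step 5: comparison of moments

Consider $k\le k_0:=H$ points in one cell. By (14), replacing $\nu$ with $\tilde\nu$ changes no moment unless two points share a cube of side $\zeta'$. For uniform points, this event has probability $O((\zeta'/\eta)^p)$, and on it the change is $O(\zeta'^2)$. After the replacement there are three cases.

*No two points share a cube of side $\zeta$.* Average over $\sigma_1$ and $\sigma_3$. Under both priors, each factor becomes $\langle A,V\rangle$. The moments agree.

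*Three points share such a cube, or two pairs do.* This has probability $O((\zeta/\eta)^{2p})$, and the moments are bounded.

*Exactly one pair, say $x_1,x_2$, shares a cube $Q$.* Write $A_i=A(x_i,y_i)$. The moment under prior 0 minus that under prior 1 is
$$A_1^\top E[(\rho_QVV^\top-R)P]A_2,\qquad P=E\Big[\prod_{i\ge3}\langle A_i,V(x_i)\rangle\ \Big|\ \text{path of }Q\Big].\tag{16}$$

We first show that $P$ is a polynomial of bounded degree with bounded coefficients. Let $m_i$ be the moments of the uniform law on $[-c\eta_{K+1},c\eta_{K+1}]$. Integration under (10) sends $e_{K+1}^ie_*^j$ to
$$m_im_j-(s_K^3+3vs_K)\,m_{i+1}m_{j+1}/v^2,$$
and $|m_{i+1}|\le v$ for all $i\ge0$. The remaining variables off the path are uniform and independent of the path, which proves the claim. Choose $D$ to exceed the degree bound by eight. By (15), the difference (16) is $O(\epsilon)$.

We next show that it usually vanishes. Let $a_i$ be the last level at which $x_i$ and $Q$ lie in the same cube. Suppose that $\sum_{i\ge3}a_i\le K$, and that no two of $x_3,\dots,x_k$ share a cube of side $\eta_{K+1}$. By (11), each factor in $P$ may be replaced with an affine function of $s_K(x_i)$. Now $s_K(x_i)$ is $s_{a_i}(x_1)$ plus variables independent of the path. So $P$ is a linear combination of subproducts of $\prod_{i\ge3}s_{a_i}(x_1)$. It is light, and (16) is zero.

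For uniform points, the $a_i$ are independent given $x_1$, with $\Pr(a_i\ge a)=\tau^{pa}$. Given the close pair, the two conditions therefore fail with probability $O(\tau^{p(K+1)})$.

These conclusions also hold for every subset of the points. Thus $\mathcal M_1=0$, and for $2\le k\le k_0$,
$$\mathcal M_k^2\lesssim(\zeta'/\eta)^p\zeta'^4+(\zeta/\eta)^{2p}+(\zeta/\eta)^p\tau^{p(K+1)}\epsilon^2.$$

### Step 6: conclusion

Lemma 4 with $\Delta\asymp1$ and $m\asymp\tau^p$ gives
$$\Sigma\lesssim N^2\zeta'^{\,p+4}+(\epsilon/\eta^3)^p+N^2\zeta^p\tau^{p(K+1)}\epsilon^2+\tau^p.$$
The second and fourth terms tend to zero.

For the first term, the definition of $H$ gives $pH/(3H+K)=(3p+4)/10$. Hence
$$N\asymp\tau^{-p(H-1)}\le\epsilon^{-(3p+4)/10}.$$
Since $\beta>10/3$, we also have $\zeta'^2\lesssim\epsilon^{6/5}$. The first term is therefore $O(\epsilon^{8/5})$.

The third term is of the order of $\tau$ raised to the power
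$$-2p(H-1)+\Big(\frac p2+2\Big)(3H+K+7)+p(K+1)=\frac{13p}2+14>0.$$

So $\Sigma\to0$, and (7) gives $\mathcal R_n\gtrsim\psi(0)^4\asymp\epsilon^2$. Finally, $n\asymp Nb^{-d}\asymp\epsilon^{-\gamma_K}$, where
$$\gamma_K=\frac d\beta+\frac{p(H-1)}{3H+K+7}\longrightarrow\frac d\beta+\frac{3p+4}{10}\qquad(K\to\infty).$$
Together with S.4, this proves Theorem 2. Corollary 1 follows from Theorems 1 and 2 by comparing the entries in (2). ∎
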